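# Saturation of Modified Runge-Kutta-Type Methods under Arbitrary Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the rate $O(\sqrt\varepsilon)$ given by Pornsawad and Böckmann for their modified Runge-Kutta-type iteration can be improved by the choice of tableau, step sizes $\tau_k\ge2$ and stopping index, when the iteration starts at the a priori guess. We construct one nonlinear ill-posed problem with Lipschitz derivative, a small tangential cone constant and a minimum-norm solution satisfying Hölder source conditions of all orders. For suitable data the $k$th iterate has error at least $c\max\{\sqrt\varepsilon,1/(k+1)\}$, for every tableau that is stable on the negative real axis and all step sizes. Both orders are attained. An injective variant loses only an arbitrarily slowly decaying factor. For linear problems and strongly stable tableaux the answer depends on the value $q$ of the stability function at infinity. If $q\ge0$, the best worst-case rate with at least two steps is $\varepsilon^{2/3}$, and it is $\varepsilon^{1/2}$ under the discrepancy principle. If $q<0$, explicit step sizes give any prescribed finite qualification.

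*Keywords:* Nonlinear ill-posed problems, Runge-Kutta methods, Saturation, Lower bounds, Composition methods

*AMS Classification:* 65J15, 65J20, 47J06, 65L06

## 1. Introduction

We study the iterative regularization of an ill-posed equation

$$F(w)=g, \tag{1}$$

where $F:\mathcal D(F)\subset X\to Y$ is a Fréchet differentiable map between real Hilbert spaces. The target is the solution $w_*$ closest to a guess $\zeta$, and the available data satisfy $\|g^\varepsilon-g\|\le\varepsilon$.

Consider a Runge-Kutta (RK) tableau $(A,b)$ with $b^T\mathbf 1=1$ and with $I+zA$ invertible for $z\ge0$. Put

$$f(z)=b^T(I+zA)^{-1}\mathbf 1,\qquad \theta(z)=zf(z),\qquad R(z)=1-\theta(z),$$

so that $R(z)$ is the stability function at $-z$. We call the tableau *stable* if $-1\le R(z)<1$ for $z>0$, and then write $q=R(\infty)$. This includes the A-stable tableaux. We call it *strongly stable* if $|R(z)|<1$ for $z>0$ and $|q|<1$. With $S_k=F'(w_k^\varepsilon)$, the iteration to be studied is

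$$w_{k+1}^\varepsilon=w_k^\varepsilon+\tau_kf(\tau_kS_k^*S_k)S_k^*\big(g^\varepsilon-F(w_k^\varepsilon)\big)-\alpha_k(w_k^\varepsilon-\zeta),\qquad w_0^\varepsilon=\zeta. \tag{2}$$

For $\alpha_k=0$ this is the RK-type regularization analysed in [12] for linear and in [1] for nonlinear problems. Scherzer [13] added the last term to the Landweber iteration. Pornsawad and Böckmann [9] proposed (2) with the coupling $\alpha_k=1/\tau_k$, $\tau_k\ge2$. They allow other starting points too, but use $w_0=\zeta$ in their experiments. Their convergence analysis uses the tangential cone condition

$$\|F(\tilde w)-F(w)-F'(w)(\tilde w-w)\|\le\eta\|F(\tilde w)-F(w)\|,\qquad\eta<1/2. \tag{3}$$

Their rate theorem [9, Theorem 2] assumes

$$\|F'(w)-F'(\tilde w)\|\le\|w-\tilde w\|,\qquad w_*-\zeta=F'(w_*)^*v, \tag{4}$$

together with smallness conditions and further inequalities involving the steps. For $\tau_k=(k+l_0)^\psi$, $0<\psi<1$, it states the rate $O(k^{-\psi/2})$ for exact data and $O(\sqrt\varepsilon)$ for an a priori stopping rule. Later work treats a continuous version of the method [11] and RK-type regularization under logarithmic source conditions [10].

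It is natural to hope for more under the stronger source condition

$$w_*-\zeta=\big(F'(w_*)^*F'(w_*)\big)^\gamma v_\gamma \tag{5}$$

with $\gamma>1/2$. Indeed, Jin and Tautenhahn [5, Theorem 1] obtain $O(\varepsilon^{2\gamma/(2\gamma+1)})$ for iteratively regularized Gauss-Newton methods with an iterated Tikhonov filter of order greater than $\gamma+1/2$. They need only (4) with small $v$ and (5), and they stop by the discrepancy principle, that is, at the first $k$ with

$$\|F(w_k^\varepsilon)-g^\varepsilon\|\le\Lambda\varepsilon,\qquad\Lambda>1. \tag{6}$$

We show that no stable tableau, step sizes and stopping rule give the method of [9] such a guarantee. To expose the role of the coupling we treat

$$\alpha_k=\tau_k^{-p}\le1/2,\qquad 1\le p<\infty, \tag{7}$$

and find the barrier $\varepsilon^{2p/(3p+1)}$. The method of [9] is the case $p=1$.

The closest lower bounds known to us are the saturation theorems for Tikhonov regularization of Groetsch [2] and Neubauer [7], and Jin's result [4] on the discrepancy principle for nonlinear Tikhonov regularization. From that literature we borrow the idea of placing the noise at a critical singular value. Those results concern a one-parameter family of approximations, and [4] transfers the obstruction from the linearized problem. Here a whole sequence of steps is free. It need not be monotone, and it may depend on the data and even on $w_*$. Moreover, the obstruction cannot come from the linearization, since we also show that for strongly stable tableaux with $q<0$ the method reaches every Hölder order on linear problems. That construction adapts the triple jump of Suzuki [14] and Yoshida [15], with the sign of $q$ taking the place of their negative time step.

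The last term of (2) is also an anchor in the sense of Halpern [3]. For fixed-point iterations the order $1/k$ is known to be optimal for the worst-case residual [6, 8]. Our bound of order $1/k$ concerns the error for one fixed operator.

Section 2 proves the nonlinear barrier, and Section 3 treats linear problems. Section 4 applies the results to standard tableaux. Elementary verifications are collected in the Appendix.

## 2. Saturation Analysis for Nonlinear Problems

In this section the tableau is stable and (7) holds. The letters $c,C$ denote positive constants that depend only on the tableau and on $p$. We need three properties of $\theta$, proved in the Appendix. For some $z_0\in(0,1]$,

$$0\le\theta(z)\le\min\{2,Cz\}\qquad(z\ge0), \tag{8}$$

$$z/2\le\theta(z)\le1/2\qquad(0\le z\le z_0), \tag{9}$$

$$\min\{z,1\}\,\theta(z')\le C\theta(z)\qquad(0\le z\le z'). \tag{10}$$

The example is built from polar coordinates about the point $(0,-1)$. Let

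$$\phi(x,y)=\frac{x}{1+y},\qquad \chi(x,y)=\sqrt{x^2+(1+y)^2}-1 .$$

The gradients are orthogonal:

$$\nabla\phi=\frac{(1,-\phi)}{1+y},\qquad\nabla\chi=\frac{(\phi,1)}{\sqrt{1+\phi^2}}. \tag{11}$$

A step along $\nabla\phi$ increases the radius, whatever its sign. This is why the resulting errors cannot cancel.

Fix $0<d\le\rho\le1/8$. For $n\ge1$ put $\mu_n=1/(3n)$ and $d_n=2^{-n}d$, and let $\nu_n\in[0,\mu_n]$ be zero or a power of $1/2$. Let $X=Y=\ell^2(\mathbb N;\mathbb R^3)$, with components $w^{(n)}=(x^{(n)},y^{(n)},h^{(n)})$. On the open ball $\mathcal D(F)=B_\rho(0)$ define

$$F(w)^{(n)}=\big(\mu_n\phi(x^{(n)},y^{(n)}),\ \nu_n\chi(x^{(n)},y^{(n)}),\ 2^{-n}h^{(n)}\big),\qquad g=0,\qquad\zeta^{(n)}=(d_n,0,0). \tag{12}$$

An iterate is *defined* if all earlier iterates lie in $\mathcal D(F)$.

**Proposition 1.** *For problem (12), $F'(w)$ is compact, has infinite rank and satisfies $\|F'(w)\|\le1/2$. The solution closest to $\zeta$ is $w_*=0$. Condition (3) holds with $\eta=3\rho$, condition (4) holds with $\|v\|\le3d$, and (5) holds for every $\gamma>0$, with $\|v_\gamma\|$ proportional to $d$. If all $\nu_n$ are positive, then $F$ and all $F'(w)$ are injective.*

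The proof is in the Appendix. The main estimate is the following.

**Proposition 2.** *Let $n\ge1$ and $\varepsilon>0$ satisfy $\nu_n\le\varepsilon\le\mu_n/2$, and put $\delta=\varepsilon^{2p/(3p+1)}$. There are data with $\|g^\varepsilon\|\le\varepsilon$, depending only on $\varepsilon$, $p$ and $\nu_n$, such that for all steps satisfying (7) every defined iterate obeys*

$$\|w_k^\varepsilon-w_*\|\ge c\,d_n^2\max\{\delta,\,1/(k+1)\}.$$

**Proof.** Write $\mu=\mu_n$ and $\nu=\nu_n$. Let $s_1$ and $s_2$ be the largest powers of $1/2$ not exceeding $\varepsilon/\delta$ and $\varepsilon$, respectively. Then

$$\tfrac14\delta^{1+1/p}\le s_1^2\le\delta^{1+1/p},\qquad \delta/2\le s_2/s_1\le1. \tag{13}$$

Set $(g^\varepsilon)^{(m)}=(0,0,\varepsilon/2)$ if $2^{-m}\in\{s_1,s_2,\nu\}$, and $(g^\varepsilon)^{(m)}=0$ otherwise. At most three entries are nonzero, so $\|g^\varepsilon\|\le\varepsilon$.

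Fix $k$ and put $E=\|w_k^\varepsilon\|$. We may assume $E<\rho$, because $\rho\ge d_n^2$. For $0\le l\le k$ and a sequence $(a_j)$ write

$$P_l=\prod_{j=l}^{k-1}(1-\alpha_j),\qquad [a]_l=\sum_{j=l}^{k-1}P_{j+1}a_j .$$

A recursion $u_{j+1}=(1-\alpha_j)u_j+a_j$ gives $u_k=P_lu_l+[a]_l$, and the same holds with inequalities. In particular $[\alpha]_l=1-P_l\le1$.

*Step 1: the linear coordinates.* For nonzero $s=2^{-m}\in\{s_1,s_2,\nu\}$, let $t_j(s)$ be $2s/\varepsilon$ times the coordinate $h^{(m)}$ of $w_j^\varepsilon$. By (2),

$$t_{j+1}=(1-\alpha_j)t_j+\theta(\tau_js^2)(1-t_j),\qquad t_0=0,\qquad |t_j|\le\frac{2s}{\varepsilon}\|w_j^\varepsilon\|. \tag{14}$$

If $s\le\varepsilon$, then $|t_j|\le1/4$ for $j\le k$ and $|t_k|\le2E$. Hence

$$[\theta(\tau s_2^2)]_0\le3E,\qquad[\theta(\tau\nu^2)]_0\le3E. \tag{15}$$

The second bound is trivial when $\nu=0$.

*Step 2: the nonlinear coordinates.* Let $(x_j,y_j)$ be the first two entries of the $n$th component of $w_j^\varepsilon$. Evaluating $\phi$ and $\nabla\phi$ at this point, put

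$$\sigma_j=\frac{\theta(\tau_j\mu^2|\nabla\phi|^2)}{1+\phi^2}\in[0,2].$$

By (11), $S_jS_j^*$ is diagonal. The RK increment of $(x_j,y_j)$ is therefore

$$-\sigma_jx_j(1,-\phi)-\theta(\tau_j\nu^2)\chi\nabla\chi .$$

Since $|\chi|\le1/8$, we obtain

$$\begin{aligned}d_n-x_{j+1}&=(1-\alpha_j)(d_n-x_j)+\sigma_jx_j+\xi_j,\\ y_{j+1}&=(1-\alpha_j)y_j+\frac{\sigma_jx_j^2}{1+y_j}+\xi_j',\end{aligned} \tag{16}$$

with $x_0=d_n$, $y_0=0$ and $|\xi_j|,|\xi'_j|\le\theta(\tau_j\nu^2)/8$. The second line and (15) give

$$[\sigma x^2]_0\le\tfrac98\big(E+\tfrac38E\big)\le2E .$$

We sum the first line from $l$ onwards and apply the Cauchy-Schwarz inequality to $[\sigma x]_l$. This yields

$$d_n\le2E+P_l(d_n-x_l)+\sqrt{2E\,[\sigma]_l},\qquad0\le l\le k. \tag{17}$$

For $l=0$ we get $d_n\le2E+2\sqrt{kE}\le2\sqrt{2(k+1)E}$, that is,

$$E\ge\frac{d_n^2}{8(k+1)}. \tag{18}$$

It remains to prove $E\ge cd_n^2\delta$, and for this we may assume $E\le\delta$.

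*Step 3: long and short steps.* Put $\vartheta_j=\theta(\tau_js_1^2)$. Call $j$ *long* if $\tau_js_1^2>z_0$ and *short* otherwise, and let $1_{\rm L}$, $1_{\rm S}$ be the indicator sequences.

For long $j$, (13) gives $\tau_js_2^2\ge z_0\delta^2/4$. We also have $s_2\le s_1$ and $s_2\le\mu/2\le\mu|\nabla\phi|$. Thus (10) implies $\sigma_j+\vartheta_j\le C\delta^{-2}\theta(\tau_js_2^2)$, and by (15)

$$[(\sigma+\vartheta)1_{\rm L}]_0\le CE/\delta^2. \tag{19}$$

The coupling (7) gives

$$\alpha_j\le C\delta^2\quad(j\text{ long}),\qquad\delta\sigma_j\le C(\alpha_j+\vartheta_j)\quad(j\text{ short}). \tag{20}$$

Indeed, for long $j$ we have $\alpha_j\le(s_1^2/z_0)^p\le C\delta^{p+1}$. For short $j$, either $\alpha_j\ge\delta$ or $\tau_j>\delta^{-1/p}$. In the latter case $\vartheta_j\ge\delta/8$ by (9) and (13).

*Step 4: the noise at the singular value $s_1$.* Put $b_j=|1-t_j(s_1)|$ and $D_j=1-b_j$. From (14) we have $D_0=0$, $b_j\le2/\delta$, $D_k\le2E/\delta$ and

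$$b_{j+1}\le|1-\alpha_j-\vartheta_j|\,b_j+\alpha_j .$$

For short $j$, the number $1-\alpha_j-\vartheta_j$ is nonnegative by (9). For every $j$ its modulus is at most $1-\alpha_j+\alpha_j\vartheta_j$, because $0\le\vartheta_j\le2$. With the first part of (20) this gives

$$D_{j+1}\ge(1-\alpha_j)D_j+\begin{cases}\vartheta_jb_j,&j\text{ short},\\-C\delta\vartheta_j,&j\text{ long}.\end{cases}$$

Summation and (19) yield

$$P_lD_l+[\vartheta b1_{\rm S}]_l\le CE/\delta,\qquad0\le l\le k. \tag{21}$$

Let $l$ be the largest index in $\{0,\dots,k\}$ with $b_l<1/2$, and let $l=0$ if there is none. Either $D_l>1/2$, or $D_l=0$ and $x_l=d_n$. In both cases the two terms on the left of (21) are nonnegative, and

$$P_l(d_n-x_l)\le CE/\delta .$$

Since $b_j\ge1/2$ for $l<j\le k$, (21) also gives $[\vartheta1_{\rm S}]_l\le2+CE/\delta\le C$. Hence, by (19) and (20),

$$[\sigma]_l\le\frac C\delta\big([\alpha]_l+[\vartheta1_{\rm S}]_l\big)+\frac{CE}{\delta^2}\le\frac C\delta .$$

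Inserting the last two displays into (17) and using $E\le\delta\le1$, we find $d_n\le C\sqrt{E/\delta}$. □

**Theorem 1.** *Let the tableau be stable and $1\le p<\infty$. Consider (2) for problem (12).*

*(i) Take $\nu_n=0$ for all $n$. For each $0<\varepsilon\le1/6$ there are data with $\|g^\varepsilon-g\|\le\varepsilon$ such that, for all steps satisfying (7), every defined iterate obeys*

$$\|w_k^\varepsilon-w_*\|\ge c\,d^2\max\Big\{\varepsilon^{\frac{2p}{3p+1}},\ \frac1{k+1}\Big\}. \tag{22}$$

*For exact data the error is at least $d^2/(32(k+1))$.*

*(ii) Let $\omega(\varepsilon)>0$ tend to zero as $\varepsilon\to0$. The $\nu_n$ can be chosen positive, so that $F$ and all $F'(w)$ are injective, in such a way that the assertion (22) holds with $\omega(\varepsilon)$ in place of $cd^2$ for all sufficiently small $\varepsilon$.*

*In both parts the operator and the data are independent of the tableau and of the steps.*

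**Proof.** For (i), apply Proposition 2 with $n=1$. When $\nu_1=0$, the derivation of (18) does not use the noise.

For (ii), choose powers $\nu_1>\nu_2>\dots$ of $1/2$ such that $\nu_n\le\mu_{n+1}/2$ and $\omega(\varepsilon)\le d_{n+1}^2/n$ for $\varepsilon\le\nu_n$. If $\nu_{n+1}<\varepsilon\le\nu_n$, then Proposition 2 applies with index $n+1$. Its constant satisfies $cd_{n+1}^2\ge cn\,\omega(\varepsilon)\ge\omega(\varepsilon)$ once $n\ge1/c$. □

The data are fixed before the steps and the index $k$ are chosen. Theorem 1 therefore covers every adaptive step control and every stopping rule. For the method of [9] it excludes the rate $o(\sqrt\varepsilon)$. In case (i) it also shows that an error $O(\sqrt\varepsilon)$ requires at least of the order of $\varepsilon^{-1/2}$ steps. By Proposition 1, the methods of [5] attain any prescribed exponent below $1$ on the same problem if $d$ is small enough.

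**Remark.** If $R\ge0$ on $[0,\infty)$, one may drop the coupling and allow arbitrary $\tau_k>0$ and $\alpha_k\in[0,1/2]$. Theorem 1 then holds with the exponent $2/3$. To see this, take $\delta=\varepsilon^{2/3}$ and read $1/p=0$ in (13). The coupling entered only through (20). Its first part is no longer needed, since $\vartheta_j\le1$ gives $|1-\alpha_j-\vartheta_j|\le1-\alpha_j$. Its second part follows from $\sigma_j\le C\tau_j\le C\vartheta_j/\delta$ for short $j$.

Both orders in (22) are attained by the Levenberg-Marquardt tableau $A=b=(1)$, for which $\theta(z)=z/(1+z)$.

**Proposition 3.** *Take this tableau, $\alpha_k=\tau_k^{-p}=2/(k+4)$, and problem (12) with all $\nu_n=0$ and $d/\rho$ sufficiently small. For all data with $\|g^\varepsilon\|\le\varepsilon$, the iterates with $k\le N:=\lfloor(d/\varepsilon)^{2p/(3p+1)}\rfloor$ are defined and satisfy $\|w_k^\varepsilon-w_*\|\le Cd/(k+1)$. In particular, $\|w_N^\varepsilon-w_*\|=O(\varepsilon^{2p/(3p+1)})$.*

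**Proof.** Let $T_k=\sum_{j<k}\tau_j\le Ck^{1+1/p}$. Then $\varepsilon\sqrt{T_k}\le Cd/(k+1)$ for $k\le N$. Fix such a $k$ and suppose that the earlier iterates lie in $\mathcal D(F)$.

Let $e_n$ be the first entry of $(g^\varepsilon)^{(n)}$. In the $n$th component, (16) holds with

$$\xi_j=-\sigma_j(1+y_j)e_n/\mu_n,\qquad\xi'_j=-\sigma_jx_je_n/\mu_n,$$

and $c\mu_n^2\le\sigma_j\le\min\{1,C\tau_j\mu_n^2\}$. Consequently

$$|x_{j+1}|\le(1-\sigma_j/2)|x_j|+\alpha_jd_n+2\sigma_j|e_n|/\mu_n .$$

We use $(k+1)\alpha_j\le2(k-j)$ for $j<k$ and $\sum_{i\ge0}(i+1)(1-a)^i=a^{-2}$ to obtain

$$|x_k|\le\frac{Cd_n}{\mu_n^4(k+1)}+C\min\{1,T_k\mu_n^2\}\frac{|e_n|}{\mu_n}\le\frac{Cd_n}{\mu_n^4(k+1)}+C\sqrt{T_k}\,|e_n| .$$

The $h$-coordinates satisfy the same estimate, with their own data entries and without the first term. So the $x$-part and the $h$-part of $w_k^\varepsilon$ have norm at most $Cd/(k+1)$, and likewise at earlier indices.

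Next, (16) gives $|y_{j+1}|\le(1-\alpha_j)|y_j|+C(x_j^2+\tau_je_n^2)$. Let $Y_j$ be the $\ell^1$-norm of the $y$-part of $w_j^\varepsilon$. Summing over $n$ gives

$$Y_{j+1}\le(1-\alpha_j)Y_j+C_1d^2\alpha_j^2\qquad(j<k).$$

As $Y_0=0$ and $\alpha_{j+1}\ge\alpha_j-\alpha_j^2/2$, induction yields $Y_k\le2C_1d^2\alpha_k$. Thus $\|w_k^\varepsilon\|\le Cd/(k+1)$. This is less than $\rho$ if $d/\rho$ is small, so the iteration continues. □

## 3. Saturation Analysis for Linear Problems

Now let $F=K$ be bounded and linear, let the tableau be strongly stable, and take the coupling $\alpha_k=1/\tau_k\le1/2$ of [9]. Put $u=\zeta-w_*$, $T_k=\sum_{j<k}\tau_j$ and

$$M_\alpha(\lambda)=R(\lambda/\alpha)-\alpha\quad(0<\alpha\le1/2),\qquad M_0=q .$$

Induction in (2) gives

$$w_k^\varepsilon-w_*=r_k(K^*K)u+G_k(K^*K)K^*(g^\varepsilon-g), \tag{23}$$

where

$$r_0=1,\qquad r_{k+1}=M_{\alpha_k}r_k+\alpha_k,\qquad G_k(\lambda)=\frac{1-r_k(\lambda)}\lambda. \tag{24}$$

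Each step adds $\alpha_k$ to the residual function, and the question is whether these contributions can cancel. Constants in this section are independent of $\varepsilon$ and $k$.

**Proposition 4.** *There are $\bar\alpha\in(0,1/2]$ and $\lambda_0\in(0,1]$, depending only on the tableau, with the following properties.*

*(a) $|M_\alpha(\lambda)|\le1-\alpha$ if $\alpha\le\bar\alpha$ or $\lambda\le\lambda_0$. If all $\alpha_j\le\bar\alpha$ or if $\lambda\le\lambda_0$, then*

$$|r_k(\lambda)|\le1,\qquad|1-r_k(\lambda)|\le C\min\{1,T_k\lambda\}.$$

*(b) For each compact $J\subset(0,\lambda_0]$ there are $\beta_J<1$ and $C_J$ such that $|M_\alpha|\le\beta_J$ and $|r_k'|\le C_J$ on $J$, for all $\alpha\in[0,1/2]$, all steps and all $k$.*

**Proof.** By strong stability, $\theta\le2(1-\bar\alpha)$ for some $\bar\alpha\in(0,1/2]$. By (8) we can choose $\lambda_0$ with $\theta(\lambda/\alpha)\le1$ for $\alpha\ge\bar\alpha$ and $\lambda\le\lambda_0$. In either case of (a) we have $0\le\theta(\lambda/\alpha)\le2(1-\alpha)$, which is the first claim. The other two follow from (24) and

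$$1-r_{k+1}=M_{\alpha_k}(1-r_k)+\theta(\tau_k\lambda).$$

On $[0,1/2]\times J$ the function $|M_\alpha(\lambda)|$ is continuous and less than $1$, which gives $\beta_J$. Since $R$ is a bounded rational function on $[0,\infty)$, so is $zR'(z)$. Hence $|M_\alpha'(\lambda)|\le C/\lambda$ and $|r'_{k+1}|\le\beta_J|r_k'|+C/\lambda$ on $J$. □

For $q\ge0$ the contributions cannot cancel, even if $R$ takes negative values, as it does for the two-stage Radau methods. We exclude $k=1$ because the damping term vanishes in the first step.

**Proposition 5.** *Let $q\ge0$, and let $u\in L^2(0,1)$ be nonzero almost everywhere. There are a compact interval $J\subset(0,\lambda_0]$ and $c>0$ such that*

$$\|r_ku\|_{L^2(J)}\ge c\,\alpha_{k-1}$$

*for all steps and all $k\ge2$.*

**Proof.** *The case $q>0$.* Choose $a_0>0$ with $M_\alpha(\lambda_0)>0$ for $\alpha\le a_0$. Then choose $\lambda_1\in(0,\lambda_0)$ with $M_\alpha(\lambda_1)>0$ for $a_0\le\alpha\le1/2$. Every $M_\alpha$ is positive somewhere on $J=[\lambda_1,\lambda_0]$.

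We claim that $\max_Jr_{j+1}\ge\alpha_j$ for all $j$. If $M_{\alpha_j}$ has a zero in $J$, evaluate (24) there. Otherwise $M_{\alpha_j}>0$ on $J$, and we evaluate (24) at a point where $r_j\ge0$. Such a point exists by induction.

Choose $a_1>0$ with $M_\alpha>0$ on $J$ for $\alpha\le a_1$. Let $i<k$ be the last index with $\alpha_i>a_1$. By the claim and Proposition 4(b), $r_{i+1}\ge\alpha_i/2$ on an interval $J'\subset J$ of length

$$\ell=\min\{|J|/2,\ a_1/(2C_J)\}.$$

The later multipliers are positive, so $r_k\ge\alpha_{k-1}/2$ on $J'$. If there is no such $i$, this bound holds on all of $J$. The minimum of $\|u\|_{L^2(J')}$ over intervals $J'\subset J$ of length $\ell$ is positive, and the assertion follows.

*The case $q=0$.* Let $\mathcal C$ be the closure of the set of all $r_j$, for all steps and all $j\ge0$, under locally uniform convergence on $(0,\lambda_0]$. It is compact by Proposition 4 and the Arzelà-Ascoli theorem. Passing to subsequences in (24), we see that every limit of functions $r_j$ with $j\ge1$ has the form

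$$\varphi=M_b\varphi_1+b,\qquad b\in[0,1/2],\quad\varphi_1\in\mathcal C. \tag{25}$$

In particular this holds for every $\varphi\in\mathcal C$ other than the constant $1$.

We first show that no $\varphi\in\mathcal C$ is negative throughout an interval $(0,\lambda_1]$. Otherwise (25) gives $M_b\varphi_1<0$ there, so $M_b$ has no zero in this interval. As $M_0=0$, we must have $b>0$. Then $M_b(0)=1-b$ shows that $M_b>0$ on the interval. Thus $\varphi_1$ is negative on the same interval, and

$$\varphi_1(\lambda_1)\le\varphi(\lambda_1)/\beta_{\{\lambda_1\}} .$$

Repeating the argument contradicts the fact that all elements of $\mathcal C$ have modulus at most $1$.

Suppose now that the proposition fails. Then for each large $n$ there are steps and an index $k\ge2$ with $\|r_ku\|_{L^2(1/n,\lambda_0)}\le\alpha_{k-1}/n$. Along a subsequence, $\alpha_{k-1}\to a$ and $r_{k-1}\to\varphi$, where $\varphi$ has the form (25). Dividing (24) by $\alpha_{k-1}$ and passing to the limit gives $1+N\varphi=0$ on $(0,\lambda_0]$, where

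$$N=M_a/a\quad\text{if }a>0,\qquad N(\lambda)=c_\infty/\lambda-1\quad\text{if }a=0,$$

and $c_\infty=\lim_{z\to\infty}zR(z)$. There are three possibilities.

- If $a>0$, then $N>0$ near $0$. So $\varphi$ is negative near $0$, which is impossible.
- If $a=0$ and $c_\infty\ne0$, then $\varphi\not\equiv0$ and $\varphi(0+)=0$. Hence $b>0$ and $\varphi_1(0+)=-b/(1-b)<0$, which is impossible.
- If $a=0$ and $c_\infty=0$, then $\varphi\equiv1$, and again $b>0$. For small $\lambda>0$ we have $0<M_b<1-b$, so (25) gives $\varphi<1$, a contradiction. □

**Theorem 2.** *Let the tableau be strongly stable with $q\ge0$. Let $K$ be multiplication by $\sqrt\lambda$ on $L^2(0,1)$, and let $\zeta-w_*$ be nonzero almost everywhere. Fix $\Lambda>1$. There is $c>0$ such that the following holds for all small $\varepsilon$.*

*(i) For some data with $\|g^\varepsilon-g\|\le\varepsilon$, all steps $\tau_j\ge2$ and all $k\ge2$ give $\|w_k^\varepsilon-w_*\|\ge c\,\varepsilon^{2/3}$.*

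*(ii) For some data with $\|g^\varepsilon-g\|\le\varepsilon$, all steps $\tau_j\ge2$ and all $k\ge2$ satisfying (6) give $\|w_k^\varepsilon-w_*\|\ge c\,\varepsilon^{1/2}$.*

The choice $\zeta-w_*=e^{-1/\lambda}$ is admissible and satisfies (5) for every $\gamma$.

**Proof.** Put $t=\varepsilon^{2/3}$ in (i) and $t=\varepsilon$ in (ii). Choose an interval $B\subset[t,2t]$ of positive length with $\|u\|_{L^2(B)}\le\varepsilon$, and let $g^\varepsilon-g=\varepsilon|B|^{-1/2}1_B$. For small $\varepsilon$, $B$ is disjoint from the interval $J$ of Proposition 5. Restricting (23) to $J$ gives

$$\|w_k^\varepsilon-w_*\|\ge c\,\alpha_{k-1},\qquad\|Kw_k^\varepsilon-g^\varepsilon\|\ge c\,\alpha_{k-1}.$$

In (i) the first bound settles the case $\alpha_{k-1}\ge t$. In (ii) the second bound and (6) force $\alpha_{k-1}\le\Lambda t/c$. In both parts we may therefore assume $\alpha_{k-1}\le C_1t$ with a fixed $C_1$.

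Then $\tau_{k-1}\lambda\ge1/C_1$ on $B$. With $\beta=\sup_{z\ge1/C_1}|R(z)|<1$, (24) and Proposition 4(a) give

$$|r_k|\le\beta+2\alpha_{k-1}\le(1+\beta)/2\quad\text{on }B$$

for small $\varepsilon$. Restricting (23) to $B$, we obtain

$$\|w_k^\varepsilon-w_*\|\ge\frac{1-\beta}{2}\,\frac{\varepsilon}{\sqrt{2t}}-\varepsilon .$$

This proves both parts. □

We turn to $q<0$. A *word* is a finite sequence $W=(a_1,\dots,a_n)$ of positive numbers. To run $W$ at scale $t$ means to take the steps $\tau=1/(ta_1),\dots,1/(ta_n)$. Put $s=t/\lambda$ and $Q(s)=R(1/s)$. The function $Q$ is analytic at $0$, with $Q(0)=q$. By (24), the word acts on the residual function by $r\mapsto\Pi_Wr+tV_W$, where

$$\Pi_W(s,t)=\prod_{i=1}^n\big(Q(a_is)-a_it\big),\qquad V_W(s,t)=\sum_{j=1}^na_j\prod_{i>j}\big(Q(a_is)-a_it\big). \tag{26}$$

We regard $s$ and $t$ as independent variables. Let $W_1=(1)$, so that $V_{W_1}=1$.

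**Proposition 6.** *For $q<0$ define words by concatenation,*

$$W_{m+1}=(W_m,\ c_mW_m,\ W_m),\qquad c_m=\big(|q|^{n}+|q|^{-n}\big)^{1/m},\quad n=3^{m-1}. \tag{27}$$

*Then $V_{W_m}(s,t)=O\big((|s|+|t|)^{m-1}\big)$ at the origin for every $m\ge1$.*

**Proof.** The case $m=1$ is clear. Suppose that $V_{W_m}=H+O((|s|+|t|)^m)$, where $H$ is a homogeneous polynomial of degree $m-1$, possibly zero. From (26),

$$V_{cW}(s,t)=cV_W(cs,ct),\qquad V_{(W,W')}=\Pi_{W'}V_W+V_{W'} .$$

The word $W_m$ has length $n$, so $\Pi_{cW_m}(0,0)=q^n$ for all $c>0$. Therefore

$$V_{W_{m+1}}=\big(q^{2n}+q^nc_m^m+1\big)H+O\big((|s|+|t|)^m\big).$$

Since $n$ is odd and $q<0$, the coefficient of $H$ vanishes. □

**Theorem 3.** *Let the tableau be strongly stable. Let $m=1$, or let $q<0$ and $m\ge1$ be any integer. There is a sequence $\tau_k\ge2$, depending only on the tableau and $m$, with the following property. For every linear $K$ with $\|K\|\le1$ and every solution satisfying (5),*

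$$\|w^\varepsilon_{k_*}-w_*\|=O\big(\varepsilon^{2\gamma/(2\gamma+1)}\big),\qquad k_*=O(\log(1/\varepsilon)).$$

*This holds for $0<\gamma\le m$ with an a priori index $k_*$, and for $0<\gamma\le m-1/2$ with the discrepancy principle (6).*

**Proof.** Let $W=W_m$ and $n=3^{m-1}$. Choose $t_0>0$ so small that $t_0\max_ia_i\le\bar\alpha$ and

$$\beta:=\sup_{z\ge1}|R(z)|+t_0<1 .$$

Fix $\kappa\in(0,1)$ with $\kappa^m>\beta$. Run $W$ successively at the scales $t_l=t_0\kappa^l$, $l=0,1,\dots$. By Proposition 4(a), all multipliers $M_{\alpha_k}$ and all $r_k$ have modulus at most $1$.

We claim that, for a large constant $C_2$,

$$|r_{nl}(\lambda)|\le C_2(t_l/\lambda)^m,\qquad0<\lambda\le1. \tag{28}$$

This holds for $l=0$ if $C_2\ge t_0^{-m}$. Assume it for $l$. If $\lambda\le t_l$, it holds for $l+1$ provided $C_2\ge\kappa^{-m}$.

If $\lambda>t_l$, then $t_l\le s=t_l/\lambda<1$. Since $a_1=1$, the first factor of $\Pi_W$ has modulus at most $\beta$, so $|\Pi_W|\le\beta$. The function $V_W$ is continuous on the triangle $0\le t\le s\le1$. Hence $|t_lV_W|\le Cs^m$, by Proposition 6 if $m\ge2$ and trivially if $m=1$. It follows that

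$$|r_{n(l+1)}|\le(\beta C_2+C)s^m\le C_2(\kappa s)^m$$

when $C_2\ge C/(\kappa^m-\beta)$. This proves (28).

From (28) and $|r_{nl}|\le1$ we get $\lambda^{a}|r_{nl}(\lambda)|\le Ct_l^{a}$ for $0\le a\le m$. For $k\le nl$ we have $T_k\le C/t_l$, so by Proposition 4(a) the noise term in (23) has norm at most $C\varepsilon t_l^{-1/2}$. For $\gamma\le m$, the error at $k_*=nl$ is therefore at most

$$C\big(t_l^\gamma\|v_\gamma\|+\varepsilon t_l^{-1/2}\big).$$

Choosing $t_l\asymp\varepsilon^{2/(2\gamma+1)}$ proves the a priori assertion.

Now let $\gamma\le m-1/2$. The residual is

$$Kw_k^\varepsilon-g^\varepsilon=Kr_k(K^*K)u-r_k(KK^*)(g^\varepsilon-g).$$

At $k=nl$ its norm is at most $Ct_l^{\gamma+1/2}\|v_\gamma\|+\varepsilon$. Hence the discrepancy principle stops at some $k_*\le nl$ with $t_l\asymp\varepsilon^{2/(2\gamma+1)}$. This bounds $k_*$ and the noise term as required. Moreover $\|Kr_{k_*}(K^*K)u\|\le(\Lambda+1)\varepsilon$. The interpolation inequality and $|r_{k_*}|\le1$ give

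$$\|r_{k_*}(K^*K)u\|\le\|v_\gamma\|^{1/(2\gamma+1)}\big((\Lambda+1)\varepsilon\big)^{2\gamma/(2\gamma+1)} .$$

This completes the proof. □

The case $m=1$ shows that both exponents in Theorem 2 are exact.

## 4. Examples

The one-stage tableau $A=(a)$, $b=(1)$ has

$$R(z)=\frac{1-(1-a)z}{1+az},\qquad q=1-\frac1a .$$

It is strongly stable for $a>1/2$. The Levenberg-Marquardt method, $a=1$, lies exactly on the boundary between the two linear regimes.

For $a=2/3$ we have $q=-1/2$, and (27) gives $W_2=(1,5/2,1)$. The steps come in groups $(\tau,\,2\tau/5,\,\tau)$, with $\tau$ growing geometrically from group to group. The leading damping errors in a group add up to

$$\tau^{-1}\big(\tfrac14-\tfrac54+1\big)=0 .$$

For smooth solutions of linear problems, Theorem 3 gives $O(\varepsilon^{4/5})$ with an a priori index and $O(\varepsilon^{3/4})$ with the discrepancy principle. By Theorem 2, no run of two or more steps of the modified Levenberg-Marquardt or Radau methods can guarantee either rate.

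**Table 1.** Best worst-case exponent of $\varepsilon$ for smooth solutions, with $\alpha_k=1/\tau_k\le1/2$, $w_0=\zeta$ and at least two steps.

| Tableau | $q$ | Linear, any stopping rule | Linear, discrepancy principle | Nonlinear, any stopping rule |
|---|---|---|---|---|
| Levenberg-Marquardt | $0$ | $2/3$ | $1/2$ | at most $1/2$ |
| Radau IA, IIA | $0$ | $2/3$ | $1/2$ | at most $1/2$ |
| One stage, $a>1$ | $1-1/a$ | $2/3$ | $1/2$ | at most $1/2$ |
| One stage, $1/2<a<1$ | $1-1/a$ | any value below $1$ | any value below $1$ | at most $1/2$ |
| A-stable two-stage SDIRK of order 3 | $1-\sqrt3$ | any value below $1$ | any value below $1$ | at most $1/2$ |
| Implicit trapezoidal, Gauss | $\pm1$ | not treated | not treated | at most $1/2$ |

## 5. Conclusions

For the modified RK-type method started at $\zeta$, with a stable tableau and steps $\tau_k\ge2$, no rate better than $\sqrt\varepsilon$ can be guaranteed under (3) and (4). Hölder source conditions of all orders, adaptive steps and optimal stopping do not change this. For exact data, no rate better than $1/k$ can be guaranteed in that class. Replacing the damping $\tau_k^{-1}$ by $\tau_k^{-p}$ moves the barrier only to $\varepsilon^{2p/(3p+1)}$.

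On linear problems, a strongly stable tableau admits steps of arbitrarily high qualification exactly when $q<0$. The damping errors can then be cancelled because they enter with alternating signs. In the nonlinear example they enter through the squares $\sigma_jx_j^2$ in (16), which cannot cancel. We have not treated starting points $w_0\ne\zeta$ or the linear theory for $|q|=1$.

## 6. Appendix

**Proof of (8)–(10).** The function $f$ is continuous and positive on $[0,\infty)$, with $f(0)=1$, and $0\le\theta\le2$. This gives (8) and (9). It also gives $\theta(z)\ge cz$ on $[0,1]$, and hence (10) for $z\le1$. On $[1,\infty)$ the rational function $\theta$ is positive and bounded. So $\theta(z)\asymp z^{-i}$ there for some integer $i\ge0$, which gives (10) for $z\ge1$. □

**Proof of Proposition 1.** On the disc of radius $\rho\le1/8$ we have $8/9\le|\nabla\phi|\le6/5$ and $|\nabla\chi|=1$. The Hessians of $\phi$ and $\chi$ have norm at most $2$. Hence $F$ is Fréchet differentiable, and $F'$ has Lipschitz constant at most $\sqrt8/3<1$. By (11), the blocks of $F'(w)$ have the singular values $\mu_n|\nabla\phi|$, $\nu_n$ and $2^{-n}$. This proves the assertions about $F'(w)$. The pair $(\phi,\chi)$ determines $(x,y)$, so $F$ is injective when all $\nu_n$ are positive.

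For two points $P=(x,y)$ and $\tilde P=(\tilde x,\tilde y)$ of the disc, with a tilde marking values at $\tilde P$, direct calculation gives

$$\tilde\phi-\phi-\nabla\phi\cdot(\tilde P-P)=(\tilde\phi-\phi)\,\frac{y-\tilde y}{1+y},$$

$$\tilde\chi-\chi-\nabla\chi\cdot(\tilde P-P)=(1+\tilde\chi)(1-\cos\Delta),\qquad\Delta=\arctan\tilde\phi-\arctan\phi .$$

Since $|\Delta|\le|\tilde\phi-\phi|\le2\rho/(1-\rho)$, the two remainders have modulus at most $\frac{16}7\rho|\tilde\phi-\phi|$ and $\frac97\rho|\tilde\phi-\phi|$. We multiply them by $\mu_n$ and $\nu_n\le\mu_n$, square, and sum over $n$. This gives (3) with $\eta=3\rho$.

Every solution has vanishing $x$-part and $h$-part, so $0$ is the solution closest to $\zeta$. Finally, $F'(0)$ is diagonal with blocks $\operatorname{diag}(\mu_n,\nu_n,2^{-n})$. Thus (5) holds with

$$v_\gamma^{(n)}=\big(-(3n)^{2\gamma}2^{-n}d,\ 0,\ 0\big),$$

and (4) holds with $v=v_{1/2}$, for which $\|v\|^2=20d^2/3$. □
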